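\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\artanh}{artanh}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}

\title[Bias of Nonnegative Local Mechanisms]{A Sharp Threshold for the Bias of Nonnegative Mechanisms for Locally Private Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
McGlinchey and Mason showed that nonnegative post-processing of the Laplace mechanism cannot avoid bias. We ask how far from zero the bias of a nonnegative mechanism must extend, and answer this for the sum of $n$ bits under pure $\eps$-local differential privacy. Interaction is allowed and the variance is unrestricted. For fixed $\eps$, the least $k$ such that a nonnegative mechanism can be exactly unbiased on every database with count at least $k$ is $\kappa n+O(n^{1/3})$. Here $\kappa=1-2\tanh^2(\eps/2)$ for $\eps\le\ln3$, and $\kappa=1/(e^\eps-1)$ for $\eps\ge\ln3$. For smaller $k$, until within $O(n^{1/3})$ of the threshold, the least worst case bias on these databases is $\sqrt n\exp(-\Theta(k^2/n)+O(1))$. More generally, for any interval of counts whose length grows faster than $\log n$, we determine to leading order the shortest range of a mechanism that is unbiased on it. That range is achieved by a small perturbation of truncated randomized response.
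\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Counts cannot be negative, but their differentially private estimates often are. The usual repair is to move an infeasible estimate to the nearest feasible value. This is called \emph{boundary inflated truncation} in \cite{Liu}, and its price is bias. McGlinchey and Mason \cite{MM} proved that a better repair cannot remove this price: over all nonnegative, square-integrable post-processing functions, the worst case bias of the Laplace mechanism stays bounded away from zero. They also showed that rejection sampling is biased, and raised the problem of finding optimal mechanisms for nonnegative queries. Their argument for post-processing starts from the query value zero, where a nonnegative mechanism can err in only one direction. It does not say how far from zero the bias has to extend.

We answer this question for counting in the \emph{local} model. Each of $n$ individuals holds a bit, and there is no trusted curator. The basic mechanism here is Warner's randomized response \cite{Warner}. For fixed $\eps$ its noise has order $\sqrt n$, so one might expect that bias can be confined to counts of about that size. We show that it must reach a constant fraction of $n$, and we find the fraction. For example, at $\eps=\ln3$ a nonnegative mechanism can be exactly unbiased for all counts above $n/2$. For large $n$, none is unbiased for all counts above $0.499n$.

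Earlier work on bias mostly analyses particular repairs or leaves the output unconstrained. Projections of Laplace noise are studied in \cite{ZHF}, and methods for making locally private frequency estimates nonnegative are compared in \cite{Wang}. The estimators of \cite{Calmon,HIPS} are exactly unbiased for large classes of functions, but need not take feasible values. In statistics, the conflict between unbiasedness on a whole parameter space and preservation of the range was studied by Hoeffding \cite{Hoeff84}. Kairouz, Oh and Viswanath \cite{KOV} proved that, when each party holds one bit, randomized response followed by a suitable decision rule is optimal among interactive protocols. We use their reduction. It turns our question into one about a linear program, which remains to be solved. We are not aware of an earlier determination of the thresholds or ranges below.

Our methods have two classical sources. The lower bound on the range uses squares of combinations of Krawtchouk polynomials, in the manner of the coding bounds of Tiet\"av\"ainen \cite{Tiet} and Levenshtein \cite{Lev}. Related discrete moment problems are treated in \cite{Bazzi,PYY}. The construction rests on the maximum principle for a slit domain, a standard tool for polynomials with prescribed zeros; see \cite{LSV} for inequalities of this kind.

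\medskip
\emph{Summary of Contributions}
\medskip

All results concern pure $\eps$-local privacy and binary data. Bias is measured on a fixed database. Suppose that a mechanism is to be unbiased for the counts $k,\dots,k+N$. Put $c=k+N/2$ and
\begin{equation}\label{eq:rho}
\rho=\rho(n,N)=\begin{cases}
\dfrac{\sqrt{N(2n-N)}}{2\sinh(\eps/2)}&\text{if }N\le\dfrac{2n}{e^\eps+1},\\[3mm]
\dfrac N2+\dfrac n{e^\eps-1}&\text{if }N\ge\dfrac{2n}{e^\eps+1}.
\end{cases}
\end{equation}
For fixed $\eps$ and $N/\log n\to\infty$, we show that the narrowest possible range is $[c-\rho,c+\rho]$, up to $o(\rho)$ at each end. Theorem \ref{thm:upper} gives the construction, and Theorem \ref{thm:lower} gives the lower bound for all local mechanisms. Both have explicit error terms valid for every $\eps$.

In Section \ref{sec:thresholds} we deduce our main result on nonnegative mechanisms, Theorem \ref{thm:main}. Let
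\begin{equation}\label{eq:kappa}
\kappa=\begin{cases}
1-2\tanh^2(\eps/2)&\text{if }\eps\le\ln3,\\
1/(e^\eps-1)&\text{if }\eps\ge\ln3.
\end{cases}
\end{equation}
Fix $\eps$ and consider the worst case bias on counts at least $k$. For $k$ up to $\kappa n-O(n^{1/3})$, truncation is optimal apart from a constant factor and the constant in the exponent of its Gaussian decay. In particular, at $k=0$ every nonnegative local mechanism has bias of order at least $\sqrt n$, however large its variance. Once $k>\kappa n$, the bias can be made exactly zero. Slightly further on, this can be done while changing each output of truncated randomized response by at most $1/n$. Corollary \ref{cor:bounded} gives the corresponding threshold for outputs in $[0,n]$.

\section{Background and Notation}\label{sec:bkgd}

A database is a vector $d\in\{0,1\}^n$, and the query is the \textbf{count} $Q(d)=\sum_id_i$. For $\eps>0$ we write
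\[p=\frac1{e^\eps+1},\qquad q=1-p,\qquad\theta=q-p=\tanh(\eps/2).\]
Thus $4pq=1-\theta^2$ and $q^2-p^2=\theta$.

\begin{definition}\label{def:local}
An \emph{$\eps$-local mechanism} produces a random transcript whose density on the database $d$, with respect to a fixed measure $\mu$, has the form
\[f_d(t)=\prod_{i=1}^ng_i(t,d_i),\qquad 0\le e^{-\eps}g_i(t,0)\le g_i(t,1)\le e^\eps g_i(t,0).\]
Its output $X_d$ is a fixed real-valued measurable function $X$ of the transcript, with $\E|X_d|<\infty$ for all $d$. For a set $J$ of counts, its \emph{maximal absolute bias on $J$} is
\[B_J=\max\{|\E[X_d]-Q(d)|:Q(d)\in J\}.\]
It is \emph{unbiased on $J$} if $B_J=0$.
\end{definition}

This covers independent $\eps$-private reports, with any shared randomness and the analyst's randomness included in the transcript. It also covers interactive protocols whose transcript is $\eps$-differentially private, as their transcript probabilities factor in this way \cite[Section 2]{KOV}. Privacy is required on all databases, including those with count outside $J$.

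In \textbf{randomized response}, each bit is flipped independently with probability $p$ and then reported. Let $S$ be the number of reported ones. When the count is $j$, the law $P_j$ of $S$ satisfies
\begin{equation}\label{eq:pgf}
\sum_{s=0}^nP_j(s)z^s=(p+qz)^j(q+pz)^{n-j}.
\end{equation}
Every \textbf{post-processing function} $\phi:\{0,\dots,n\}\to\mathbb R$ gives an $\eps$-local mechanism $\phi(S)$. For $\nu\in\mathbb R^{n+1}$ we write $\langle\phi,\nu\rangle=\sum_s\phi(s)\nu(s)$ and $\|\nu\|=\sum_s|\nu(s)|$.

The next lemma is the form of the reduction in \cite{KOV} that we need.

\begin{lemma}\label{lem:reduce}
Let an $\eps$-local mechanism take values in a closed interval $I$, possibly unbounded. There is a post-processing function $\phi$ with values in $I$ such that, on every set of counts, the maximal absolute bias of $\phi(S)$ is at most that of the given mechanism.
\end{lemma}

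\begin{proof}
For $a\in\{0,1\}$ put $v_i(t,a)=(qg_i(t,a)-pg_i(t,1-a))/\theta\ge0$. Then $g_i(t,a)=qv_i(t,a)+pv_i(t,1-a)$. Hence
\[f_d=\sum_{y\in\{0,1\}^n}\PP(y\mid d)\,v_y,\qquad v_y(t)=\prod_iv_i(t,y_i),\]
where $\PP(y\mid d)$ is the transition matrix of randomized response. This matrix is positive and invertible with unit row sums, so each $v_y$ integrates to one. Thus $\psi(y)=\int Xv_y\,d\mu$ lies in $I$, and $\E[X_d]=\sum_y\PP(y\mid d)\psi(y)$. Let $\phi(s)$ be the average of $\psi$ over the vectors with $s$ ones. By symmetry, $\langle\phi,P_j\rangle$ is the average of $\E[X_d]$ over the databases with count $j$.
\end{proof}

\section{Bias and the range of local mechanisms}\label{sec:range}

Warner's estimator $W(s)=(s-np)/\theta$ satisfies $\langle W,P_j\rangle=j$ for all $j$. As the $P_j$ form a basis of $\mathbb R^{n+1}$, it is the only post-processing function that is unbiased everywhere. It is negative for $s<np$.

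For a closed interval $I$, let $\tau_I(x)$ be the point of $I$ nearest to $x$, and let $\tau=\tau_{[0,\infty)}$ be the ramp function. By Hoeffding's inequality \cite{Hoeff63}, the bias of $\tau(W(S))$ at count $j$ is
\begin{equation}\label{eq:ramp}
\int_0^\infty\PP(W(S)<-x)\,dx\le\int_0^\infty e^{-2\theta^2(j+x)^2/n}\,dx\le\frac{\sqrt n}\theta e^{-2\theta^2j^2/n}.
\end{equation}
It is strictly positive for every $j$.

Now fix a \textbf{window} $J=\{k,\dots,k+N\}\subseteq\{0,\dots,n\}$ with $N\ge1$. Besides $c=k+N/2$ and the radius $\rho$ in \eqref{eq:rho}, we use
\[k'=n-k-N,\qquad K=k+k'=n-N,\qquad h=n^{1/2}N^{-1/6}.\]
On the scale of $S$, the centre and radius become
\begin{gather*}
s_J=np+\theta c=\frac n2+\frac{\theta(k-k')}2=qk+pk'+\frac N2,\\
\theta\rho=\begin{cases}\sqrt{pqN(2n-N)}&\text{if }N\le2pn,\\ pn+\theta N/2=N/2+pK&\text{if }N\ge2pn.\end{cases}
\end{gather*}
Our error terms are multiples of $h$. For fixed $\eps$ we have $h=O(N^{-2/3}\rho)$.

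Let $V_J$ be the real span of $\{P_j:j\in J\}$. Then $\phi(S)$ is unbiased on $J$ exactly when $\langle\phi-W,\nu\rangle=0$ for all $\nu\in V_J$. By \eqref{eq:pgf}, a vector $\nu\in\mathbb R^{n+1}$ lies in $V_J$ exactly when
\begin{equation}\label{eq:div}
G_\nu(z):=\sum_{s=0}^n\nu(s)z^s\quad\text{is divisible by}\quad(p+qz)^k(q+pz)^{k'}.
\end{equation}
Both of our bounds come from locating the mass of vectors in $V_J$. In Section \ref{sec:upper} we show that they have little mass far outside $[s_J-\theta\rho,s_J+\theta\rho]$. In Section \ref{sec:lower} we find a probability vector in $V_J$ whose mean is close to an end of this interval.

\section{Removing bias by post-processing}\label{sec:upper}

\subsection{An inequality for polynomials with prescribed zeros}

\begin{proposition}\label{prop:key}
Let $\nu\in V_J$ and $0<\delta\le\sqrt{N/n}$. For every complex $z$ with $|z|=e^{-\delta}$,
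\[|G_\nu(z)|\le\|\nu\|\exp\Big(-\delta(s_J-\theta\rho)+\frac38h^3\delta^3\Big).\]
\end{proposition}

\begin{proof}
Assume $\|\nu\|=1$ and write $G=G_\nu$, so that $|G|\le1$ on the unit circle. If $N\ge2pn$, put $\alpha=1$ and $\beta=\theta$. Otherwise $K>\theta n$, and we put
\[\alpha=n\sqrt{\frac{1-\theta^2}{n^2-K^2}}>1,\qquad\beta=\frac Kn\alpha.\]
In both cases $0<\beta<\alpha$, and there is $\lambda\ge0$ with $\alpha^2=1+\lambda^2$ and $\beta^2=\theta^2+\lambda^2$. Substitution also gives
\begin{equation}\label{eq:params}
n\alpha-K\beta=2\theta\rho,\qquad\alpha^2\le n/N,\qquad\theta\rho\le\sqrt{nN}.
\end{equation}

The map $z=(1+it)/(1-it)$ takes the upper half-plane onto the unit disc. For $t$ in the upper half-plane, let $R=\sqrt{1-\lambda^2t^2}$ be the principal root, and define
\[b(z)=\frac{p+qz}{q+pz}=\frac{1+i\theta t}{1-i\theta t},\qquad
U(z)=n\ln\Big|\frac{R-i\alpha t}{1-it}\Big|-K\ln\Big|\frac{R-i\beta t}{1-i\theta t}\Big|.\]

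\emph{Step 1: $|G|\le|b|^ke^U$ in the unit disc.} If $\lambda=0$ then $U=0$. In this case $G/b^k$ is a polynomial bounded by one on the unit circle, and the claim follows from the maximum principle.

Suppose $\lambda>0$. Since $p+qz=(1+i\theta t)/(1-it)$ and $q+pz=(1-i\theta t)/(1-it)$, condition \eqref{eq:div} gives
\begin{equation}\label{eq:H}
G(z)=b(z)^k\,\frac{(1-i\theta t)^KH(t)}{(1-it)^n}
\end{equation}
for a complex polynomial $H$ of degree at most $N$. Put $w=R+i\lambda t$. Then $w^{-1}=R-i\lambda t$, so
\begin{equation}\label{eq:w}
t=\frac{w-w^{-1}}{2i\lambda},\qquad R=\frac{w+w^{-1}}2,\qquad
R-i\alpha t=\frac{(\alpha+\lambda)-(\alpha-\lambda)w^2}{2\lambda w},
\end{equation}
and likewise with $\beta$ in place of $\alpha$. We have $|w|\ne1$ because $t$ is not real, and $|w|<1$ at $t=i$. Hence $|w|<1$ throughout the upper half-plane.

Use \eqref{eq:w} to regard
\[F(w)=H(t)\,\frac{(R-i\beta t)^K}{(R-i\alpha t)^n}\]
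as a rational function of $w$. The last numerator in \eqref{eq:w} has no zero in $|w|\le1$, the function $w^NH(t)$ is a polynomial, and $n=K+N$. So $F$ has no pole in the closed unit disc. On $|w|=1$, both $t$ and $R$ are real, with $|R-i\alpha t|^2=1+t^2$ and $|R-i\beta t|^2=1+\theta^2t^2$. By \eqref{eq:H}, $|F|=|G|\le1$ there. Thus $|F|\le1$ in the disc, which is the claim.

\emph{Step 2: on a circle $|z|=r<1$, both $|b|$ and $U$ are largest at $z=r$.} For $b$, this follows from
\[|b(z)|^2=1-\frac{\theta(1-r^2)}{|q+pz|^2}.\]
For $U$ we may assume $\lambda>0$, so that $K/\beta=n/\alpha$. By \eqref{eq:w}, $U$ is harmonic in the disc and extends continuously to its closure; the point $z=-1$ corresponds to $t=\infty$ and $w=0$. At $z=e^{i\vartheta}$ we have $t=\tan(\vartheta/2)$. If $|t|\le1/\lambda$, then $U=0$. If $|t|>1/\lambda$, then $R=-ivt$ with $v=\sqrt{\lambda^2-t^{-2}}$. As $\alpha^2-v^2=1+t^{-2}$ and $\beta^2-v^2=\theta^2+t^{-2}$, we obtain
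\[U=n\artanh\frac v\alpha-K\artanh\frac v\beta,\qquad
\frac{dU}{dv}=\frac n\alpha\Big(\frac{\alpha^2}{\alpha^2-v^2}-\frac{\beta^2}{\beta^2-v^2}\Big)\le0.\]
The boundary function is therefore even in $\vartheta$ and nonincreasing on $[0,\pi]$. So it is a constant plus a nonnegative mixture of indicators of arcs centred at $1$. The Poisson kernel is also even and decreasing on $[0,\pi]$. Hence the Poisson integral of each such indicator is largest on $|z|=r$ at $z=r$, and the same is true of $U$.

\emph{Step 3: evaluation at $z=e^{-\delta}$.} This point corresponds to $t=iy$ with $y=\tanh(\delta/2)$. Put $x=y/R\le\delta/2$. We have $\ln b=-2\artanh(\theta y)$, $R^2-\alpha^2y^2=1-y^2$ and $R^2-\beta^2y^2=1-\theta^2y^2$. These identities give
\[k\ln b+U=-\frac{n\delta}2+(k'-k)\artanh(\theta y)+f(x),\]
where $f(x)=n\artanh(\alpha x)-K\artanh(\beta x)$. Since
\[\theta(\delta/2-\delta^3/24)\le\theta y\le\artanh(\theta y)\le\theta\delta/2,\]
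the first two terms sum to at most $-\delta s_J+n\delta^3/24$. For each integer $m\ge1$,
\[n\alpha^m-K\beta^m=\alpha^m\big(N+K(1-(\beta/\alpha)^m)\big)\le m\alpha^{m-1}(n\alpha-K\beta).\]
By \eqref{eq:params}, $\alpha\delta\le1$. Expanding $f$ in its power series therefore gives
\[f(x)\le\frac{2\theta\rho\,x}{1-\alpha^2x^2}\le\theta\rho\,\delta\Big(1+\frac{\alpha^2\delta^2}3\Big).\]
Finally, $\theta\rho\alpha^2\le h^3$ by \eqref{eq:params}, and $n\le h^3$. The result follows from $\frac13+\frac1{24}=\frac38$.
\end{proof}

\begin{corollary}\label{cor:coeff}
Let $\nu\in V_J$ and $0<\Lambda\le N$. If $|s-s_J|\ge\theta\rho+\Lambda^{2/3}h$, then $|\nu(s)|\le e^{-\Lambda/2}\|\nu\|$.
\end{corollary}

\begin{proof}
The reflection $s\mapsto n-s$ exchanges $k$ and $k'$ and replaces $s_J$ by $n-s_J$, so we may assume $s<s_J$. Take $\delta=\Lambda^{1/3}/h\le\sqrt{N/n}$. Cauchy's estimate and Proposition \ref{prop:key} give
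\[|\nu(s)|\le e^{\delta s}\max_{|z|=e^{-\delta}}|G_\nu(z)|\le e^{-\Lambda+3\Lambda/8}\|\nu\|.\qedhere\]
\end{proof}

\subsection{Unbiased post-processing functions}

We can now cancel the bias of truncation by a small adjustment of the outputs that were not truncated.

\begin{theorem}\label{thm:upper}
Let $0<\eta\le1$ and suppose that $\Lambda:=2\ln(2n(n+1)/\eta)\le N$. Let $I$ be a closed interval containing
\[\big[c-\rho-2\Lambda^{2/3}h/\theta,\ c+\rho+2\Lambda^{2/3}h/\theta\big].\]
There is a post-processing function $\phi$ with values in $I$ such that $\phi(S)$ is unbiased on $J$ and $|\phi(s)-\tau_I(W(s))|\le\eta/\theta$ for every $s$.
\end{theorem}

\begin{proof}
Let $A=\{s:|s-s_J|<\theta\rho+\Lambda^{2/3}h\}$. For $\nu\in V_J$, Corollary \ref{cor:coeff} gives $\sum_{s\notin A}|\nu(s)|\le\frac\eta{2n}\|\nu\|$, and hence
\[\sum_{s\notin A}|\nu(s)|\le\frac\eta n\sum_{s\in A}|\nu(s)|.\]
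The function $g=\tau_I\circ W-W$ vanishes on $A$, and $|g|\le|W-c|\le n/\theta$. Therefore
\[|\langle g,\nu\rangle|\le\frac\eta\theta\sum_{s\in A}|\nu(s)|\qquad(\nu\in V_J).\]
So $\nu|_A\mapsto\langle g,\nu\rangle$ is a well-defined functional of norm at most $\eta/\theta$ on a subspace of $\ell^1(A)$. By the Hahn--Banach theorem, there is a function $\psi$ supported on $A$ with $|\psi|\le\eta/\theta$ and $\langle g-\psi,\nu\rangle=0$ on $V_J$.

Put $\phi=W+g-\psi$. Then $\phi(S)$ is unbiased on $J$. Outside $A$ we have $\phi=\tau_I\circ W\in I$. On $A$ we have $|\phi-c|\le\rho+(\Lambda^{2/3}h+\eta)/\theta$, so $\phi\in I$ because $\eta\le1\le\Lambda^{2/3}h$.
\end{proof}

\textbf{Remark:} The conditions on $\phi$ form a linear program in $n+1$ unknowns, which does not involve the data. The root mean squared errors of $\phi(S)$ and $\tau_I(W(S))$ differ by at most $\eta/\theta$ on every database, whether or not its count lies in $J$.

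\medskip
For a one-sided constraint, existence needs no error term and no condition on $N$.

\begin{proposition}\label{prop:onesided}
If $l<c-\rho$, there is a post-processing function $\phi\ge l$ such that $\phi(S)$ is unbiased on $J$.
\end{proposition}

\begin{proof}
Put $s_0=np+\theta l<s_J-\theta\rho$ and $g(s)=e^{-\delta(s-s_0)}$. For small enough $\delta>0$, Proposition \ref{prop:key} gives $|\langle g,\nu\rangle|\le\|\nu\|$ on $V_J$. By the Hahn--Banach theorem, there is $\psi$ with $|\psi|\le1$ and $\langle g-\psi,\nu\rangle=0$ on $V_J$. Thus $\phi=W+(g-\psi)/(\theta\delta)$ is unbiased on $J$. Writing $x=\delta(s-s_0)$, we have
\[\theta\delta(\phi(s)-l)=x+e^{-x}-\psi(s)\ge0.\qedhere\]
\end{proof}

\section{Bias is inevitable for narrower ranges}\label{sec:lower}

\subsection{Bias and the endpoints of the range}

We first construct a distribution with small mean whose generating function has one prescribed zero.

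\begin{lemma}\label{lem:block}
Let $\gamma\in\{p,q\}$, let $k\ge1$ be an integer and let $M>0$ be real. Put $\omega=\sqrt{pq(k+M)/M}$. There is a probability generating function $G$ of degree at most $k+2M$, divisible by $(1-\gamma+\gamma z)^k$, such that
\[G'(1)\le\gamma k+(1-2\omega)M+(1+12\omega)M^{1/3}.\]
\end{lemma}

\begin{proof}
Let $m=\lfloor M\rfloor$ and $r=k+2m$, and let $Z$ be binomial with parameters $r,\gamma$. For a real polynomial $F$ of degree at most $m$ with $\E[F(Z)^2]=1$, put
\[G(z)=\E[F(Z)^2z^Z]=F\Big(z\frac d{dz}\Big)^2(1-\gamma+\gamma z)^r.\]
This is a probability generating function with the required degree and divisibility, and $G'(1)=\E[ZF(Z)^2]$. If $M<1$, the choice $F=1$ suffices.

Suppose $M\ge1$, and let $e_0,\dots,e_r$ be the orthonormal polynomials of $Z$. These are the Krawtchouk polynomials. Their three-term recurrence \cite[Section 9.11]{KLS} states that
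\[\E[Ze_i(Z)^2]=\gamma r+(1-2\gamma)i,\qquad\E[Ze_{i-1}(Z)e_i(Z)]=\sqrt{pq\,i(r-i+1)},\]
and that $\E[Ze_i(Z)e_j(Z)]=0$ for $|i-j|>1$. Let $\ell=\lfloor M^{1/3}\rfloor+1\le m+1$ and take
\[F=\sum_{j=1}^\ell(-1)^jx_je_{m+1-j},\qquad x_j=\sqrt{\frac2{\ell+1}}\sin\frac{\pi j}{\ell+1}.\]
Then $\sum x_j^2=1$ and $\sum_{j<\ell}x_jx_{j+1}=\cos(\pi/(\ell+1))\ge1-5M^{-2/3}$.

The diagonal entries that occur are at most $\gamma k+M+M^{1/3}$. For the off-diagonal entries that occur, $i\ge M-M^{1/3}$ and $r-i+1\ge k+M$. They are therefore at least $\omega M(1-M^{-2/3})$. It follows that
\[G'(1)\le\gamma k+M+M^{1/3}-2\omega M(1-6M^{-2/3}).\qedhere\]
\end{proof}

\begin{theorem}\label{thm:lower}
Let an $\eps$-local mechanism have maximal absolute bias $B_J$ on the window $J$, and put $\Delta=26h/\theta+\theta^{-n}B_J$. If its values lie in $[l,\infty)$, then $l\le c-\rho+\Delta$. If they lie in $(-\infty,u]$, then $u\ge c+\rho-\Delta$.
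\end{theorem}

\begin{proof}
The second statement follows from the first on complementing all bits and replacing $X$ by $n-X$. For the first, we begin by finding a probability vector $\nu\in V_J$ with
\begin{equation}\label{eq:witness}
\sum_ss\,\nu(s)\le s_J-\theta\rho+26h.
\end{equation}
If $K=0$, then $s_J=\theta\rho$ and the point mass at zero will do. Otherwise put
\[M=\min\{N/2,\ pK/\theta\},\qquad\omega=\sqrt{pq(K+M)/M}.\]
Apply Lemma \ref{lem:block} to the triples $(q,k,Mk/K)$ and $(p,k',Mk'/K)$, omitting a triple whose second entry is zero. Both have this same value of $\omega$. The product of the resulting generating functions has degree at most $K+2M\le n$ and satisfies \eqref{eq:div}. It therefore defines a probability vector $\nu\in V_J$, whose mean is at most
\[qk+pk'+(1-2\omega)M+2(1+12\omega)M^{1/3}.\]
If $N\le2pn$, then $M=N/2$ and $2\omega M=\theta\rho$. If $N\ge2pn$, then $M=pK/\theta$, $\omega=q$ and $(1-2\omega)M=-pK$. In both cases
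\[qk+pk'+(1-2\omega)M=s_J-\theta\rho,\qquad\omega\le\sqrt{n/N}.\]
The remaining term is at most $26\sqrt{n/N}\,N^{1/3}=26h$. This proves \eqref{eq:witness}.

Write $\nu=\sum_{j\in J}a_jP_j$, so that $\sum a_j=1$. The identities
\[\theta=q(q+pz)-p(p+qz),\qquad\theta z=q(p+qz)-p(q+pz)\]
express $z^s=\theta^{-n}(\theta z)^s\theta^{n-s}$ in the basis \eqref{eq:pgf}, with coefficients of absolute sum at most $\theta^{-n}$. Hence $\sum|a_j|\le\theta^{-n}$. With $\phi\ge l$ from Lemma \ref{lem:reduce},
\[l\le\langle\phi,\nu\rangle=\langle W,\nu\rangle+\sum_{j\in J}a_j\langle\phi-W,P_j\rangle\le c-\rho+\frac{26h}\theta+\theta^{-n}B_J.\qedhere\]
\end{proof}

\subsection{Bias and small counts}

For an integer $0\le k\le n$, let $B_n(k)$ be the infimum of $B_{\{k,\dots,n\}}$ over all nonnegative $\eps$-local mechanisms. The factor $\theta^{-n}$ in Theorem \ref{thm:lower} is wasteful when $k=o(n)$. In that case a different test function recovers the decay in \eqref{eq:ramp}.

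\begin{proposition}\label{prop:small}
There are positive constants $a,C_0,n_0$, depending only on $\eps$, such that $B_n(k)\ge\sqrt n\,e^{-C_0(1+k^2/n)}$ whenever $n\ge n_0$ and $0\le k\le an$.
\end{proposition}

\begin{proof}
Put $r=n-k$ and
\[L=k+\sqrt n,\quad A=2+\frac{50}{pq},\quad\xi=\frac{AL}n,\quad m=\lceil\xi^2n\rceil,\quad\zeta=\frac\xi{2m}.\]
Choose $a$ and $n_0\ge4$ so that $r\ge n/2$, $5L\le rp$ and $\xi\le2\eps$. By Lemma \ref{lem:reduce}, it suffices to consider a post-processing function $\phi\ge0$, with maximal absolute bias $B$ on $\{k,\dots,n\}$.

Fix $k$ bits equal to one. Let $Y$ be the number of ones reported by the other $r$ individuals. Put $Z=Y-rp$ and $\psi(Y)=\E[\phi(S)\mid Y]\ge0$. The function $\psi$ does not depend on those $r$ bits, and $k+Z/\theta$ is unbiased for the count whatever they are. From now on, $\PP$ and $\E$ refer to the case where they are all zero.

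If the $r$ bits are instead drawn independently with a common probability, then $Y$ is binomial, and its success probability can be any number in $[p,q]$. These laws have densities $e^{xZ}/\E[e^{xZ}]$ with respect to $\PP$, for $0\le x\le2\eps$. Averaging the bias bound over the databases and applying Hoeffding's lemma \cite{Hoeff63}, we obtain
\begin{equation}\label{eq:tilt}
\big|\E[(\psi(Y)-k-Z/\theta)e^{xZ}]\big|\le B\,\E[e^{xZ}]\le Be^{nx^2/8}\qquad(0\le x\le\xi).
\end{equation}

Let $F=(2-e^{\zeta Z})^{2m}\ge0$. We claim that
\begin{equation}\label{eq:claim}
\E[(Z+L)F]\le-L.
\end{equation}
The standard Stirling bound for binomial coefficients, with relative entropy bounded by the $\chi^2$ divergence, gives $\PP(Y=s)\ge(2r)^{-1/2}e^{-(s-rp)^2/(rpq)}$ for $0\le s\le r$. At least $\sqrt n/2$ of these integers satisfy $-5L\le s-rp\le-4L$. Since $L^2\ge n$,
\[\PP(Z\le-4L)\ge8^{-1/2}e^{-50L^2/(npq)}\ge e^{-\xi L}.\]
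We split the expectation in \eqref{eq:claim} into three parts.
\begin{itemize}
\item Suppose $Z\le-4L$. We have $4L\zeta\le2/A\le1/2$, and $2-e^{-x}\ge e^{x/2}$ on $[0,1/2]$. Thus $F\ge e^{2\xi L}$, and this part is at most $-3Le^{\xi L}$.
\item Suppose $-4L<Z\le0$. Only $Z\ge-L$ contributes positively. There $F\le e^{-\xi Z}\le e^{\xi L}$, because $2-x\le1/x$ for $x>0$. This part is at most $Le^{\xi L}$.
\item Suppose $Z>0$. If $\zeta Z\le1$ then $F\le1$, and otherwise $F\le e^{\xi Z}\le e^{2\xi Z-2m}$. Now $\E[(Z+L)^2]\le4L^2$ and $\E[e^{4\xi Z}]\le e^{2\xi^2n}$. By the Cauchy--Schwarz inequality, this part is at most $2L(1+e^{\xi^2n-2m})\le4L$.
\end{itemize}
As $\xi L\ge2$, the three bounds give \eqref{eq:claim}.

Finally, $F$ is a combination of functions $e^{xZ}$ with $0\le x\le\xi$, whose coefficients have absolute sum $9^m$. Using \eqref{eq:claim}, then $\psi\ge0$ and $k\le L/\theta$, and then \eqref{eq:tilt},
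\[\sqrt n\le-\theta^{-1}\E[(Z+L)F]\le\E[(\psi(Y)-k-Z/\theta)F]\le9^me^{n\xi^2/8}B\le e^{3m}B.\]
The result follows from $m\le2\xi^2n\le4A^2(1+k^2/n)$.
\end{proof}

\section{Thresholds for nonnegative and bounded mechanisms}\label{sec:thresholds}

We now combine the results of the last two sections.

\begin{theorem}\label{thm:main}
Fix $\eps>0$ and let $\kappa$ be given by \eqref{eq:kappa}. There is a constant $C$, depending only on $\eps$, such that the following hold for integers $n\ge1$ and $0\le k\le n$.
\begin{itemize}
\item[(i)] If $k\le\kappa n-Cn^{1/3}$, then
\[\sqrt n\,e^{-C(1+k^2/n)}\le B_n(k)\le\theta^{-1}\sqrt n\,e^{-2\theta^2k^2/n}.\]
\item[(ii)] If $k>\kappa n$, there is a post-processing function $\phi\ge0$ such that $\phi(S)$ is unbiased on $\{k,\dots,n\}$. In particular, $B_n(k)=0$.
\item[(iii)] If $n$ is sufficiently large and $k\ge\kappa n+Cn^{1/3}(\ln n)^{2/3}$, the function in (ii) can be chosen with $|\phi(s)-\tau(W(s))|\le1/n$ for every $s$.
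\end{itemize}
\end{theorem}

\begin{proof}
For the window $\{k,\dots,n\}$ with $k<n$, we have $c-\rho=n\,g(k/n)$, where
\[g(x)=\begin{cases}x-p/\theta&\text{if }0\le x\le\theta,\\[1mm]
\dfrac{1+x}2-\dfrac{\sqrt{(1-\theta^2)(1-x^2)}}{2\theta}&\text{if }\theta\le x\le1.\end{cases}\]
This function is continuous and increases with slope at least $1/2$. Also $g(\theta)\ge0$ exactly when $\theta\ge1/2$, that is, when $\eps\ge\ln3$. In that case the zero of $g$ is $p/\theta=1/(e^\eps-1)$. Otherwise it solves $\theta^2(1+x)=(1-\theta^2)(1-x)$, and so equals $1-2\theta^2$. Thus $g(\kappa)=0$.

Part (ii) is now Proposition \ref{prop:onesided} with $l=0$, except for $k=n$, where we take $\phi=n$.

The upper bound in (i) is \eqref{eq:ramp}. For the lower bound, take $a,C_0,n_0$ from Proposition \ref{prop:small}. If $C\ge\max\{C_0,n_0^{2/3}\}$, the hypothesis forces $n\ge n_0$, and that proposition covers $k\le an$. For $k>an$, note that $N\ge(1-\kappa)n$, so $h\le(1-\kappa)^{-1/6}n^{1/3}$. Theorem \ref{thm:lower} with $l=0$ gives, for large enough $C$,
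\[B_n(k)\ge\theta^n\big(Cn^{1/3}/2-26h/\theta\big)\ge\theta^n.\]
This is at least $\sqrt n\,e^{-Ck^2/n}$ once $Ca^2\ge1+\ln(1/\theta)$.

For (iii), it suffices to treat the least admissible $k$. For large $n$ we then have $N\ge(1-\kappa)n/2$. With $\eta=\theta/n$, this gives $h=O(n^{1/3})$, $\Lambda=O(\ln n)$ and $\Lambda\le N$, where the implied constants depend only on $\eps$. On the other hand, $c-\rho\ge\frac C2n^{1/3}(\ln n)^{2/3}$. For large enough $C$, Theorem \ref{thm:upper} therefore applies with $I=[0,\infty)$.
\end{proof}

\textbf{Remark:} The same quantity $B_n(k)$ governs post-processing of the Laplace mechanism when each individual adds independent noise of scale $1/\eps$ to their own bit. This mechanism is $\eps$-local, so the lower bounds apply. Conversely, the event that no report lies in $(0,1)$ has probability $(2q)^{-n}$ on every database. On that event, rounding the reports to the nearer of $0$ and $1$ gives exactly randomized response. Returning $(2q)^n\phi(S)$ there and zero otherwise reproduces the mean of $\phi(S)$. The rescaling can make the variance exponentially large, so this argument does not transfer (iii).

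\medskip
Requiring the output to lie in $[0,n]$ produces a second transition, at a different privacy level.

\begin{corollary}\label{cor:bounded}
Fix $\eps>0$. As $n\to\infty$, the longest window on which an $\eps$-local mechanism with values in $[0,n]$ can be unbiased has length $(\chi+o(1))n$, where
\[\chi=\begin{cases}1-\sqrt{1-\sinh^2(\eps/2)}&\text{if }e^\eps\le2+\sqrt5,\\[1mm]
1-2/(e^\eps-1)&\text{if }e^\eps\ge2+\sqrt5.\end{cases}\]
\end{corollary}

\begin{proof}
We have $\rho(n,N)=n\rho(1,N/n)$, and $\rho(1,\cdot)$ is continuous and strictly increasing. Its value at the breakpoint $2p$ is $2pq/\theta=1/\sinh\eps$, which equals $1/2$ when $e^\eps=2+\sqrt5$. Solving in each case shows that $\rho(1,\chi)=1/2$.

Suppose a mechanism with values in $[0,n]$ is unbiased on $J$. The two parts of Theorem \ref{thm:lower} give $\rho\le n/2+26\sqrt n/\theta$, so $N\le(\chi+o(1))n$. Conversely, fix $0<x<\chi$ and take a window with $N=\lfloor xn\rfloor$ and $|c-n/2|\le1/2$. For large $n$, Theorem \ref{thm:upper} applies with $I=[0,n]$ and $\eta=1$.
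\end{proof}

\textbf{Remark:} At $\eps=\ln3$, a nonnegative mechanism can be unbiased on half of all counts. With the upper constraint added, the longest window contains only about $18.4\%$ of them when $n$ is large.

\section{Conclusions and Discussion}\label{sec:conc}

For locally private counting, we have determined how far the inevitability of bias established in \cite{MM} can be strengthened. For fixed $\eps$, the worst case bias of a nonnegative mechanism is at least of the order of the noise in randomized response, and some bias must persist up to counts near $\kappa n$. Neither interaction nor a large variance avoids this. Beyond $\kappa n$ the obstruction disappears, and slightly further on the bias can be removed at almost no cost in accuracy. The threshold concerns exact unbiasedness: near it, the bias of truncation is already exponentially small in $n$.

Several questions remain. We have not found the best constant in the exponent in Theorem \ref{thm:main}(i), or the second-order term of the threshold. We also do not know whether the logarithmic factor in Theorem \ref{thm:upper} is needed when only the range is prescribed. Finally, the reduction to randomized response uses pure privacy and one bit per individual. The corresponding ranges for larger alphabets and for approximate privacy are not determined here.

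\end{document}
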